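\documentclass[journal]{IEEEtran}

\usepackage{cite,amssymb,amsmath}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secex}[secthm]{Example}
\newtheorem{secasm}[secthm]{Assumption}
\newtheorem{secsasm}[secthm]{Standing Assumption}

\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bS}{{\mathbb S}}
\newcommand{\bZ}{{\mathbb Z}}

\allowdisplaybreaks[4]
\def\red{\hfill $\lhd$}

\begin{document}
\title{A Short Proof of the Contraction Theorems for Discrete-time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kawano and Hosoe gave matrix conditions for uniform incremental exponential stability (UIES) of discrete-time nonlinear systems driven by an arbitrary stochastic process. Their conditions are sufficient in the first moment for a Riemannian distance, and necessary and sufficient in the second moment for the Euclidean distance. We obtain both results from one short argument, which rewrites the conditions as scalar inequalities for a positive operator and solves them by a finite sum. The argument characterizes second moment UIES for every continuous Riemannian metric on $\bR^n$, complete or not. Sufficiency is proved for dynamics that are locally Lipschitz in the state and obey the chain rule along paths, and necessity for those that are also differentiable in the state. These hypotheses make explicit the calculus used in the original proofs, and examples show that they cannot be omitted.
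\end{abstract}

\section{Introduction}
Contraction theory deduces the convergence of trajectories to one another from the decay of infinitesimal displacements~\cite{LS:98}, which is certified by a Lyapunov function on the tangent bundle~\cite{FS:14}. For deterministic discrete-time systems of class $C^1$, such a certificate exists exactly when the system is uniformly incrementally exponentially stable (UIES)~\cite[Theorem 15]{TRK:19}. Building on the linear theory of Hosoe and Hagiwara~\cite{HH:22}, Kawano and Hosoe~\cite{KH:21} extended this to systems whose parameters follow a general stochastic process. Their main theorems are a sufficient condition for first moment UIES in a Riemannian distance~\cite[Theorem 4.1]{KH:21} and a characterization of second moment UIES in the Euclidean distance~\cite[Theorem 4.3]{KH:21}.

We know of no other proof of these two theorems, but several neighboring results supply ideas used below. For i.i.d.\ random maps, Steinsaltz~\cite{Steinsaltz:99,Steinsaltz:01} relates the decay of expected local Lipschitz constants to a drift inequality for a positive operator; see also~\cite{QBG:23}. For It\^o equations, Koo, Lee, and Shim~\cite[Theorem 4]{KLS:26} characterize moment contraction without overshoot in a prescribed Finsler distance. They integrate along arbitrary paths in one direction and apply Fatou's lemma to quotients of distances in the other, and we use both devices. The mean square bound on path length that we need appears, also for diffusions, in~\cite[Lemma 4]{Wu:26}. Finally, summing over a finite horizon is a classical way to build adapted metrics~\cite{Mather:68} and converse Lyapunov functions~\cite{GGLW:14}.

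The contribution of this paper is to reduce both theorems of~\cite{KH:21} to four short computations: an iteration, an integration, Fatou's lemma, and a telescoping sum. The process remains arbitrary. The conclusion is stronger than the original one, since the Riemannian condition turns out to be necessary and sufficient for second moment UIES. For sufficiency, the dynamics are locally Lipschitz in the state and obey the chain rule along paths, which admits continuous switched systems. For necessity, they are also differentiable in the state. Both requirements follow from the standing assumption of~\cite{KH:21} when its semi-derivative matrix gives the one-sided directional derivatives. That assumption can also be read so as to admit jumps and kinks. We show that jumps make the sufficiency statement false and that kinks make the necessity statement false.

Section~\ref{Rev:sec} compares the original proofs with ours. Section~\ref{PF:sec} fixes the setting, and Section~\ref{ISC:sec} states the theorems. Section~\ref{App:sec} specializes them to Markov processes, Section~\ref{Ex:sec} gives the counterexamples, and Section~\ref{Con:sec} concludes. The appendices contain the proofs; the main argument is Appendices~\ref{Suf:app} and~\ref{Nec:app}.

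{\it Notation}
We write $|\cdot|$ for the Euclidean norm and $\bS_{\succ0}^{n\times n}$ for the set of symmetric positive definite matrices. The relation $P\preceq Q$ says that $Q-P$ is symmetric positive semidefinite. A path is a continuous map $\gamma:[0,1]\to\bR^n$, and $\dot\gamma$ is its derivative. For a sequence $\xi=(\xi_k)_{k\in\bZ}$ in $\bR^m$, we regard $\xi^{k+}:=(\xi_k,\xi_{k+1},\dots)$ as an element of $(\bR^m)^{\bZ_{0+}}$, where $\bZ_{0+}:=\{0,1,\dots\}$.

\section{Review of the Existing Proofs}\label{Rev:sec}
The Riemannian theorem is proved in five steps in~\cite[Appendix B]{KH:21}. Each matrix inequality is shifted in time under nested conditional expectations, and the resulting estimate is integrated along a minimizing geodesic taken from the Hopf--Rinow theorem. This gives the first moment. To reach the second moment in the Euclidean case, \cite[Appendix C]{KH:21} repeats the integration using an Euler--Lagrange equation. The converse then takes four more steps. Averages of Jacobians along segments lead to a bound on the largest singular value. An infinite matrix series with extended real entries is formed, and the required inequalities are passed to the limit by monotone convergence.

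Three changes remove most of this work.
\begin{enumerate}
\item We append the time and the past of the process to the state. The matrix conditions become $c_1^2W\le V\le c_2^2W$ and $TV\le\lambda^2V$, where $W$ is the squared length of a displacement and $T$ is one positive operator. Time shifts are powers of $T$.
\item We estimate the mean square length of the image of an arbitrary path. No geodesic is needed, and the Euclidean case needs no separate proof. This also avoids the completeness that the Hopf--Rinow theorem requires, which is not assumed in~\cite{KH:21}.
\item For the converse, we keep the direction of the displacement fixed and stop the series after finitely many terms. Averaged Jacobians, singular values, infinite entries, and limits of matrices do not occur.
\end{enumerate}

\section{Problem Formulations}\label{PF:sec}
Let $\xi=(\xi_k)_{k\in\bZ}$ be any $\bR^m$-valued stochastic process. We study a system together with its variational system:
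\begin{align}
x_{k+1}&=f_k(x_k,\xi_k),\label{sys}\\
\delta x_{k+1}&=A_k(x_k,\xi_k)\delta x_k.\label{vsys}
\end{align}
Here $A_k$ is the $n\times n$ matrix written $\partial f_k/\partial x$ in~\cite{KH:21}. When the initial time $k$ is understood, the solution from $(x_k,\delta x_k)=(x,v)$ is written
\begin{align*}
(x_{k+j},\delta x_{k+j})=(\phi_j(x),\Phi_j(x)v),\quad j\in\bZ_{0+}.
\end{align*}
Both $\phi_j$ and the matrix $\Phi_j$ also depend on $\xi_k,\dots,\xi_{k+j-1}$.

\begin{secsasm}\label{f:asm}
The maps $f_k$ and $A_k$ are Borel. For all $k$ and $\eta$, the map $f_k(\cdot,\eta)$ is locally Lipschitz, and every Lipschitz path $\gamma$ satisfies
\begin{align}
\frac{d}{ds}f_k(\gamma(s),\eta)=A_k(\gamma(s),\eta)\dot\gamma(s)\label{chain}
\end{align}
for almost every $s$.
\red
\end{secsasm}

The next assumption is used only for necessity.
\begin{secasm}\label{diff:asm}
For all $k$ and $\eta$, the map $f_k(\cdot,\eta)$ is differentiable with Jacobian $A_k(\cdot,\eta)$.
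\red
\end{secasm}

In~\cite[Standing Assumption 3.1]{KH:21}, $A_k$ is a semi-derivative of $f_k$, and both are piecewise continuous. We take the latter in its usual sense, so that both are Borel and locally bounded. The term semi-derivative is not defined there, but the proofs use~\eqref{chain}, and the converse uses the convergence of difference quotients of $\phi_j$ to $\Phi_jv$. The following standard facts (cf.~\cite{Scholtes:12,BP:20}) cover the directional meaning of the term and the state-dependent switching of~\cite[Remark 3.3]{KH:21}.

\begin{secprop}\label{reg:prop}
Fix $k$ and $\eta$, and put $g:=f_k(\cdot,\eta)$ and $A:=A_k(\cdot,\eta)$. Each of the following conditions implies by itself that $g$ is locally Lipschitz and satisfies~\eqref{chain}. The first also implies that $g$ is differentiable with Jacobian $A$.
\begin{enumerate}
\item $A$ is locally bounded, and $(g(x+tv)-g(x))/t\to A(x)v$ as $t\downarrow0$ for all $x,v\in\bR^n$.
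\item $g$ is continuous, and there are finitely many pairs $(g^i,A^i)$ as in 1) and an index function $i(\cdot)$ such that $g(x)=g^{i(x)}(x)$ and $A(x)=A^{i(x)}(x)$ for all $x$.\red
\end{enumerate}
\end{secprop}

Next, we describe the conditioning. Let $H_k$ be the Borel set of admissible pasts $h=(\dots,\xi_{k-2},\xi_{k-1})$, which in~\cite{KH:21} is the support of the past. Let $\bP_{k,h}$ be the conditional law of $\xi^{k+}$ given $h\in H_k$, depending measurably on $h$. Its expectation $\bE_{k,h}$ is the $\bE_0$ of~\cite{KH:21}. As in the time shifts of that paper, these laws are understood to be consistent: under $\bP_{k,h}$, almost surely $(h,\xi_k)\in H_{k+1}$ and
\begin{align}
\bP_{k,h}(\xi^{(k+1)+}\in\cdot\mid\xi_k)=\bP_{k+1,(h,\xi_k)}.\label{tower}
\end{align}
This convention excludes no process, since one may admit all pasts and generate the laws from one-step conditional distributions.

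Finally, fix a continuous $\hat P:\bR^n\to\bS_{\succ0}^{n\times n}$, and set
\begin{align*}
|v|_x:=\sqrt{v^\top\hat P(x)v},\quad
\ell(\gamma):=\int_0^1|\dot\gamma(s)|_{\gamma(s)}ds.
\end{align*}
The Riemannian distance $d(x,y)$ is the infimum of $\ell(\gamma)$ over piecewise $C^1$ paths from $x$ to $y$. We use two of its basic properties. Both are immediate for $\hat P=I$, where $d(x,y)=|x-y|$.

\begin{secprop}\label{dist:prop}
For every $x\in\bR^n$ and every Lipschitz path $\gamma$,
\begin{align}
&d(x,y)=(1+o(1))|y-x|_x\quad\mbox{as }y\to x,\label{local}\\
&d(\gamma(0),\gamma(1))\le\ell(\gamma).\label{length}
\end{align}
\red
\end{secprop}

\begin{secdefn}
System~\eqref{sys} is {\it UIES in the $p$th moment} with respect to $d$, with gain $a>0$ and rate $\lambda\in(0,1)$, if
\begin{align*}
\bE_{k,h}[d^p(\phi_j(x),\phi_j(y))]\le a^p\lambda^{pj}d^p(x,y)
\end{align*}
for all $k\in\bZ$, $h\in H_k$, $x,y\in\bR^n$, and $j\in\bZ_{0+}$.
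\red
\end{secdefn}

\section{Incremental Stability Conditions}\label{ISC:sec}
\subsection{With respect to Riemannian Metrics}
The conditions of Kawano and Hosoe ask for constants $c_1,c_2>0$ and $\lambda\in(0,1)$ and a Borel map
\begin{align*}
P:\bZ\times\bR^n\times(\bR^m)^{\bZ_{0+}}\to[-\infty,\infty]^{n\times n}
\end{align*}
such that, for all $k\in\bZ$, $h\in H_k$, and $x\in\bR^n$,
\begin{align}
&c_1^2\hat P(x)\preceq\bE_{k,h}[P(k,x,\xi^{k+})]\preceq c_2^2\hat P(x),\label{bd:cond}\\
&\bE_{k,h}\Bigl[A_k^\top\,\bE_{k,h}[P(k+1,f_k,\xi^{(k+1)+})\mid\xi_k]\,A_k\Bigr]\nonumber\\
&\hspace{30mm}\preceq\lambda^2\bE_{k,h}[P(k,x,\xi^{k+})],\label{dec:cond}
\end{align}
where $f_k$ and $A_k$ are evaluated at $(x,\xi_k)$.

\begin{secthm}\label{Suf:thm}
Under Standing Assumption~\ref{f:asm}, suppose that~\eqref{bd:cond} and~\eqref{dec:cond} hold. Then system~\eqref{sys} is UIES in the second moment, and hence in the first, with respect to $d$, with gain $c_2/c_1$ and rate $\lambda$.
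\red
\end{secthm}

The first moment assertion for $\hat P$ of class $C^1$ is~\cite[Theorem 4.1]{KH:21}. The second moment assertion has a converse.

\begin{secthm}\label{Nec:thm}
Under Assumptions~\ref{f:asm} and~\ref{diff:asm}, suppose that system~\eqref{sys} is UIES in the second moment with respect to $d$, with gain $a$ and rate $\mu$. Take any $\lambda\in(\mu,1)$ and any integer $N\ge1$ with $a\mu^N\le\lambda^N$. Then
\begin{align}
P(k,x,\xi^{k+}):=\sum_{j=0}^{N-1}\lambda^{-2j}\Phi_j^\top(x)\hat P(\phi_j(x))\Phi_j(x)\label{P}
\end{align}
satisfies~\eqref{bd:cond} and~\eqref{dec:cond} with $c_1=1$ and $c_2=a\sqrt N$.
\red
\end{secthm}

In particular, $P$ can then be chosen finite everywhere and dependent on finitely many values of the process.

\subsection{With respect to Euclidean Distances}
Setting $\hat P=I$ in the two theorems gives~\cite[Theorem 4.3]{KH:21}.

\begin{seccor}\label{Euclid:cor}
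Under Assumptions~\ref{f:asm} and~\ref{diff:asm}, second moment UIES of system~\eqref{sys} in the Euclidean distance is equivalent to the solvability of~\eqref{bd:cond} and~\eqref{dec:cond} with $\hat P=I$. Solvability implies stability even without Assumption~\ref{diff:asm}.
\red
\end{seccor}

\section{Applications}\label{App:sec}
The proof of Theorem~\ref{Suf:thm} uses $P$ only through its mean $Q:=\bE_{k,h}[P]$, and it applies to any Borel $Q$ satisfying the same inequalities. Conversely, the mean of~\eqref{P} depends on $h$ only through $\bP_{k,h}$. Conditions for particular processes can therefore be read off.

For instance, let the laws $\bP_{k,h}$ be generated by Markov kernels $\pi_k(\theta,d\eta)$, where $\theta$ is the last entry of $h$. Under Assumptions~\ref{f:asm} and~\ref{diff:asm}, second moment UIES with respect to $d$ is equivalent to the existence of $c_1,c_2>0$, $\lambda\in(0,1)$, and Borel matrices $Q_k$ such that
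\begin{align*}
&c_1^2\hat P(x)\preceq Q_k(\theta,x)\preceq c_2^2\hat P(x),\\
&\int A_k^\top Q_{k+1}(\eta,f_k)A_k\,\pi_k(\theta,d\eta)\preceq\lambda^2Q_k(\theta,x)
\end{align*}
for all $k$, $x$, and admissible $\theta$, with $f_k$ and $A_k$ evaluated at $(x,\eta)$. For independent $\xi_k$, the argument $\theta$ can be dropped. The case $\hat P=I$ corresponds to~\cite[Corollaries 5.2 and 5.7]{KH:21}.

\section{Examples}\label{Ex:sec}
The following examples show that the theorems fail under looser meanings of the semi-derivative. In each of them, $\xi$ is constant, $f_k=f$, $A_k=A$, and $\hat P=I$. The first two concern sufficiency and the last concerns necessity.

\begin{secex}[A jump]
Let $f(x)=1$ for $x\ge0$ and $f(x)=-1$ for $x<0$. Its right derivative is $A=0$, so $P=1$ satisfies~\eqref{bd:cond} and~\eqref{dec:cond}. The system has two fixed points and is not UIES.
\red
\end{secex}

\begin{secex}[Failure of the chain rule]
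On $\bR^2$, let $f(x)=2\min\{x_1,x_2\}[1\;\,1]^\top$, and let $A$ be the matrix of right partial derivatives. Then $A=0$ on the diagonal, $A^\top A\preceq8I$ elsewhere, and $f$ maps into the diagonal. Thus~\eqref{bd:cond} and~\eqref{dec:cond} hold with $\lambda=1/2$, $P=I$ on the diagonal, and $P=32I$ elsewhere. However, $f(x)=2x$ on the diagonal, so the system is not UIES.
\red
\end{secex}

\begin{secex}[A kink]
Let $f(x)=-2\max\{x,0\}$, and let $A$ be its right derivative. Standing Assumption~\ref{f:asm} holds by Proposition~\ref{reg:prop}. The system is UIES because $f$ is Lipschitz and $f\circ f=0$. At the fixed point $0$, however, \eqref{dec:cond} reads $4P(k+1,0)\le\lambda^2P(k,0)$ for all $k$, which is incompatible with~\eqref{bd:cond}.
\red
\end{secex}

\section{Conclusion}\label{Con:sec}
Once the past of the process is included in the state, the conditions of Kawano and Hosoe are a drift inequality for one positive operator. Under Assumptions~\ref{f:asm} and~\ref{diff:asm}, this inequality is equivalent to second moment UIES for any continuous Riemannian metric, and whenever it is solvable it has a solution given by a finite sum.

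\appendices
\section{Proofs of Propositions~\ref{reg:prop} and~\ref{dist:prop}}
These deterministic facts are standard, and we include their proofs for completeness.

\begin{IEEEproof}[Proof of Proposition~\ref{reg:prop}]
1) Using $v$ and $-v$ shows that $g$ is differentiable along every line, so it is locally Lipschitz by the mean value inequality. The difference quotients are then equicontinuous in $v$ and converge uniformly on $|v|=1$. Hence $g$ is differentiable, and~\eqref{chain} is the ordinary chain rule.

2) Let all $g^i$ be $L$-Lipschitz on an open ball, and let $x$ lie in it. By continuity, every branch selected close enough to $x$ agrees with $g$ at $x$. Thus $|g(y)-g(x)|\le L|y-x|$ for $y$ near $x$, and following segments shows that $g$ is $L$-Lipschitz on the ball. The Lipschitz paths $g\circ\gamma$ and $g^i\circ\gamma$ coincide on $\{s:i(\gamma(s))=i\}$. Their derivatives therefore coincide at every non-isolated point of this set where both exist, hence almost everywhere on it. This is~\eqref{chain}.
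\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{dist:prop}]
On the ellipsoid $\{u:|u-x|_x\le|y-x|_x\}$, the norms $|\cdot|_u$ and $|\cdot|_x$ agree up to a uniform factor $1+o(1)$. The segment from $x$ to $y$ gives the upper bound in~\eqref{local}. The lower bound holds because every path from $x$ to $y$ first runs inside the ellipsoid from its center to its boundary.

Since $\hat P$ is locally bounded, $r(s):=d(\gamma(0),\gamma(s))$ is Lipschitz. The triangle inequality and~\eqref{local} give $\dot r\le|\dot\gamma|_\gamma$ almost everywhere. Integration yields~\eqref{length}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{Suf:thm}}\label{Suf:app}
We first put the conditions in scalar form. For an initial condition $z=(k,h,x,v)$ with $h\in H_k$, let
\begin{align*}
z_j:=\bigl(k+j,\,(h,\xi_k,\dots,\xi_{k+j-1}),\,\phi_j(x),\,\Phi_j(x)v\bigr).
\end{align*}
On Borel functions $U$ of $z$ with values in $[0,\infty]$, define $TU(z):=\bE_{k,h}[U(z_1)]$. The operator $T$ preserves sums, positive multiples, and order. Conditioning on $\xi_k$ and using~\eqref{tower} gives, by induction on $j$,
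\begin{align*}
T^jU(z)=\bE_{k,h}[U(z_j)].
\end{align*}
In particular, $W(z):=|v|_x^2$ satisfies
\begin{align}
T^jW(z)=\bE_{k,h}\bigl[|\Phi_j(x)v|_{\phi_j(x)}^2\bigr].\label{TW}
\end{align}

Suppose that $Q_k(h,x):=\bE_{k,h}[P(k,x,\xi^{k+})]$ is finite and symmetric, as~\eqref{bd:cond} requires, and put $V(z):=v^\top Q_k(h,x)v$. By~\eqref{tower}, the inner expectation in~\eqref{dec:cond} is $Q_{k+1}((h,\xi_k),f_k(x,\xi_k))$. Taking quadratic forms in $v$ therefore shows that~\eqref{bd:cond} and~\eqref{dec:cond} are equivalent to
\begin{align}
c_1^2W\le V\le c_2^2W,\qquad TV\le\lambda^2V.\label{scalar}
\end{align}

\begin{IEEEproof}
(Step 1)
Iterating~\eqref{scalar} gives
\begin{align}
c_1^2T^jW\le T^jV\le\lambda^{2j}V\le c_2^2\lambda^{2j}W.\label{iterate}
\end{align}

(Step 2)
Fix $k$, $h$, $j$, and a piecewise $C^1$ path $\gamma$ from $x$ to $y$. Apply Standing Assumption~\ref{f:asm} $j$ times. For every realization of $\xi$, the path $\phi_j\circ\gamma$ is Lipschitz, and its speed is almost everywhere
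\begin{align*}
X_s:=|\Phi_j(\gamma(s))\dot\gamma(s)|_{\phi_j(\gamma(s))}.
\end{align*}
This is a Borel function of $(s,\xi)$. By~\eqref{TW} and~\eqref{iterate}, $\bE_{k,h}[X_s^2]^{1/2}\le(c_2/c_1)\lambda^j|\dot\gamma(s)|_{\gamma(s)}$. Hence~\eqref{length}, Tonelli's theorem, and the Cauchy--Schwarz inequality give
\begin{align*}
\bE_{k,h}[d^2(\phi_j(x),\phi_j(y))]
&\le\int_0^1\!\!\int_0^1\bE_{k,h}[X_sX_t]\,ds\,dt\\
&\le(c_2/c_1)^2\lambda^{2j}\ell(\gamma)^2.
\end{align*}
Taking the infimum over $\gamma$ proves the second moment bound. The first moment bound follows from Jensen's inequality.
\end{IEEEproof}

\section{Proof of Theorem~\ref{Nec:thm}}\label{Nec:app}
\begin{IEEEproof}
(Step 1)
By Assumption~\ref{diff:asm}, $\phi_j$ is differentiable with Jacobian $\Phi_j$. Thus~\eqref{local} shows that $d(\phi_j(x),\phi_j(x+tv))/t$ tends to $|\Phi_j(x)v|_{\phi_j(x)}$ as $t\downarrow0$, for every realization of $\xi$. By~\eqref{TW}, Fatou's lemma, and UIES,
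\begin{align}
T^jW(z)\le a^2\mu^{2j}\lim_{t\downarrow0}\frac{d^2(x,x+tv)}{t^2}=a^2\mu^{2j}W(z).\label{decay}
\end{align}

(Step 2)
The matrix~\eqref{P} is Borel and positive semidefinite. By~\eqref{TW}, the mean of its quadratic form is
\begin{align*}
V=\sum_{j=0}^{N-1}\lambda^{-2j}T^jW.
\end{align*}
The term $j=0$ and~\eqref{decay} give $W\le V\le Na^2W$, so the mean of $P$ is finite and symmetric. Since $a\mu^N\le\lambda^N$, \eqref{decay} also gives
\begin{align*}
\lambda^{-2}TV-V=\lambda^{-2N}T^NW-W\le0.
\end{align*}
This proves~\eqref{scalar}, and hence~\eqref{bd:cond} and~\eqref{dec:cond}.
\end{IEEEproof}

\end{document}
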